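\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\gt}{\widetilde{g}}
\newcommand{\norm}[1]{\|#1\|}

\title{Backward Error Bounds for the Exponential of a Block Triangular Matrix in Terms of Norms of Matrix Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential of a block triangular matrix with diagonal blocks $A$ and $B$ can be computed by scaling and squaring with the $[m/m]$ Pad\'e approximant. Al-Mohy bounded the relative backward error in the off-diagonal block, in exact arithmetic, by a function of $\eta=\max(\norm{A},\norm{B})$. He asked whether $\eta$ can be replaced by $\alpha=\max(\alpha_p(A),\alpha_p(B))$, where $\alpha_p(X)=\max(\norm{X^{2p}}^{1/(2p)},\norm{X^{2p+2}}^{1/(2p+2)})$ and $p(p-1)\le m$. We prove that $\eta$ can be replaced by $\alpha^{1-\gamma}\eta^{\gamma}$, where $\gamma=p/m$ if $m\ge p^2$ and $\gamma=1/(p-1)$ otherwise, and that no smaller exponent is possible. In particular, $\alpha$ alone does not suffice. For $m=13$, the degree used with scaling in double precision, the resulting number of squarings is within one of the least that can be justified from $\alpha$ and $\eta$. We then show that $\eta$ can be eliminated if the off-diagonal perturbation may depend on time in the underlying differential equation. If $m>2p(p-1)$, or if $m=13$, such a perturbation satisfies Al-Mohy's bound with $\max(\alpha,2\pi)$ in place of $\eta$, up to a factor depending only on $p$, whenever the bound without that factor is at most $1/8$.
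\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sect.intro}
Exponentials of block triangular matrices are needed in exponential integrators, in control theory, and in sensitivity analysis. They are usually computed by scaling and squaring, with the number of squarings read off from a backward error bound. A pessimistic bound therefore wastes matrix multiplications, and it can also cost accuracy through overscaling. For a general matrix, Al-Mohy and Higham \cite{alhi09a} addressed this difficulty by using norms of powers of the matrix. For a block triangular matrix, Al-Mohy \cite{almo24} gave an algorithm that controls the relative backward error of each block separately, but its bound for the off-diagonal block involves the norms of the diagonal blocks themselves. He left open whether norms of powers can be used there too. This paper answers that question.

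We first recall the known bound and describe our results. Section~\ref{sect.prelim} contains two lemmas, on matrix powers and on the coefficients of the error series. In section~\ref{sect.be} we derive the new bound and prove that its exponent is optimal. Time-dependent perturbations are treated in section~\ref{sect.time}. In section~\ref{sect.rules} we turn the bounds into rules for the scaling parameter and review the existing analyses. Examples follow in section~\ref{sect.num}, and section~\ref{sect.conc} lists what remains open.

All matrix norms are consistent, that is, $\norm{PQ}\le\norm{P}\norm{Q}$ whenever the product is defined, and $\rho$ is the spectral radius. As in \cite{almo24}, the analysis concerns truncation errors, so arithmetic is exact throughout.

For $A\in\C^{n\times n}$, $B\in\C^{d\times d}$, and $E\in\C^{n\times d}$, the operator $\cD_f$ of \cite{almo24} is given by
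\[
 W=\begin{bmatrix}A&E\\0&B\end{bmatrix},\qquad
 f(W)=\begin{bmatrix}f(A)&\cD_f(A,B,E)\\0&f(B)\end{bmatrix}.
\]
For $m\ge1$, the $[m/m]$ Pad\'e approximant to $\e^z$ is $r_m=p_m/q_m$, where
\[
 p_m(z)=q_m(-z)=\sum_{i=0}^m c_iz^i,\qquad c_i=\frac{(2m-i)!\,m!}{(2m)!\,(m-i)!\,i!}.
\]
Let $\mu_m$ be the smallest modulus of a zero of $q_m$. In the disc $|z|<\mu_m$ the function $\e^{-z}r_m(z)=1+O(z^{2m+1})$ has no zeros or poles, so it has an analytic logarithm $g$ with $g(0)=0$. Since $r_m(-z)=1/r_m(z)$, this logarithm is odd. We write
\[
 g(z)=\sum_{k\ge m}b_kz^{2k+1},\qquad \gt(z)=\sum_{k\ge m}|b_k|z^{2k+1},\qquad |z|<\mu_m .
\]
These are the series denoted by $g_{2m+1}$ and $\gt_{2m+1}$ in \cite{almo24}.

Let $s\ge0$ be an integer with $2^{-s}\rho(W)<\mu_m$. The algorithm of \cite{almo24} evaluates the blocks of
\begin{equation}\label{eq.computed}
 \begin{bmatrix}X_s&D_s\\0&Y_s\end{bmatrix}:=r_m(2^{-s}W)^{2^s}
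 =\e^{W+2^sg(2^{-s}W)}
 =\exp\begin{bmatrix}A+\Delta A&E+\Delta E\\0&B+\Delta B\end{bmatrix}.
\end{equation}
With $X$ standing for $A$ or $B$, the backward errors are
\begin{equation}\label{eq.errors}
 \Delta X=XH_X,\quad H_X=\sum_{k\ge m}b_k4^{-sk}X^{2k},\qquad
 \Delta E=\sum_{k\ge m}b_k4^{-sk}\sum_{i+j=2k}A^iEB^j .
\end{equation}
Al-Mohy's theorem \cite[Thm.~3.2]{almo24} is the bound
\begin{equation}\label{eq.old}
 \norm{\Delta E}\le\gt'(2^{-s}\eta)\norm{E},\qquad \eta=\max(\norm{A},\norm{B}).
\end{equation}
The relative errors in $A$ and $B$, on the other hand, can be bounded \cite{alhi09a} in terms of
\[
 \alpha_p(X)=\max\bigl(\norm{X^{2p}}^{1/(2p)},\norm{X^{2p+2}}^{1/(2p+2)}\bigr),
\]
for any integer $p\ge1$ with $p(p-1)\le m$. We call such a $p$ \emph{admissible}. We have $\rho(X)\le\alpha_p(X)\le\norm{X}$, and for nonnormal matrices the ratio $\norm{X}/\alpha_p(X)$ can be arbitrarily large. The question of \cite[sects.~3 and~6]{almo24} is whether \eqref{eq.old} has a counterpart in terms of $\alpha_p(A)$ and $\alpha_p(B)$.

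The answer has two parts. Let $p$ be admissible and let $\alpha$ be the larger of $\alpha_p(A)$ and $\alpha_p(B)$.
\begin{enumerate}
\item In \eqref{eq.old} one can replace $\eta$ by $\alpha^{1-\gamma}\eta^{\gamma}$, where
\begin{equation}\label{eq.gamma}
 \gamma=\begin{cases}p/m,& m\ge p^2,\\ 1/(p-1),& p(p-1)\le m<p^2,\end{cases}
\end{equation}
and no smaller exponent will do (Theorem~\ref{thm.main}). For $m=13$ and $p=1,2,3,4$, the exponent of $\eta$ falls from $1$ to $1/13$, $2/13$, $3/13$, and $1/3$.
\item The matrix \eqref{eq.computed} is also the solution at time one of a linear differential equation in which $E$ has a time-dependent perturbation. This is a weaker notion of backward error, and it allows $\eta$ to be removed. Suppose that $m>2p(p-1)$ or $m=13$, and that $\epsilon=\gt'(2^{-s}\max(\alpha,2\pi))\le1/8$. Then the perturbation can be chosen with relative size at most $\epsilon$ times a constant depending only on $p$ (Theorems~\ref{thm.time} and~\ref{thm.134}).
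\end{enumerate}
Since $\cD_{\exp}(A,A,E)$ is the Fr\'echet derivative of the exponential, the upper bounds also apply to the algorithm of \cite{alhi09}, whose analysis is the case $B=A$ of \eqref{eq.old}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Matrix powers and the coefficients of $g$}\label{sect.prelim}
The powers controlled by $\alpha_p$ are those whose exponents lie in the additive semigroup generated by $2p$ and $2p+2$,
\begin{equation}\label{eq.Sp}
 S_p=\bigcup_{l\ge0}\{2pl,\,2pl+2,\,\dots,\,2pl+2l\}.
\end{equation}
That is, $\norm{X^a}\le\alpha_p(X)^a$ for $0<a\in S_p$. The set $S_p$ contains every even integer $a\ge2p(p-1)$. Hence, if $p$ is admissible and $\alpha_p(X)\le\alpha<2^s\mu_m$, then
\begin{equation}\label{eq.diag}
 \norm{\Delta X}\le\norm{H_X}\norm{X},\qquad
 \norm{H_X}\le\sum_{k\ge m}|b_k|(2^{-s}\alpha)^{2k}\le\frac{\gt'(2^{-s}\alpha)}{2m+1}.
\end{equation}
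This is the argument of \cite[Thm.~4.2]{alhi09a}. It does not apply to $\Delta E$, which involves all powers of $A$ and $B$. We measure the part of an exponent that $S_p$ misses by
\[
 \delta(i)=i-\max\{a\in S_p: a\le i\}.
\]

\begin{lemma}\label{lem.delta}
Let $p$ be admissible and let $\gamma$ be given by \eqref{eq.gamma}. If $i,j\ge0$ and $i+j=2k$ with $k\ge m$, then $\delta(i)+\delta(j)\le2k\gamma$. Equality holds for
\[
 k=k_*:=\max(m,p^2-1),\qquad i=2p-1,\qquad j=2k_*-2p+1 .
\]
\end{lemma}

\begin{proof}
Write $i=2pl+r$ and $j=2pl'+r'$ with $0\le r,r'<2p$. By \eqref{eq.Sp},
\[
 \delta(i)=\max(r-2l,\ r\bmod2)\le2p-1,
\]
and likewise for $j$. The sum $\delta(i)+\delta(j)$ is even. Suppose that it exceeds $2p$. Then both terms are at least $3$, so
\[
 2p+2\le\delta(i)+\delta(j)=r+r'-2(l+l')\le4p-2-2(l+l'),
\]
which gives $l+l'\le p-2$. On the other hand, $2p(p-1)\le i+j\le2p(l+l')+4p-2$ gives $l+l'\ge p-2$. Therefore $l+l'=p-2$ and $r=r'=2p-1$, so that $k=p^2-1$ and $\delta(i)+\delta(j)=2p+2$.

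If $m\ge p^2$ this case cannot occur, and $\delta(i)+\delta(j)\le2p\le2kp/m$. The stated pair gives equality, because $\delta(2p-1)=2p-1$ and $j$ is odd.

If $m<p^2$, then $p\ge2$ and $2p\le2k/(p-1)$ for all $k\ge m$, while $2p+2=2k/(p-1)$ for $k=p^2-1$. The stated pair has $l=0$, $l'=p-2$, and $r=r'=2p-1$, so $\delta(i)+\delta(j)=(2p-1)+3$, as required.
\end{proof}

For the lower bound we need to know that $b_{k_*}\ne0$. The identity in the next lemma is classical.

\begin{lemma}\label{lem.coef}
We have
\begin{equation}\label{eq.gprime}
 g'(z)=\frac{(-1)^{m+1}c_m^2z^{2m}}{p_m(z)q_m(z)} .
\end{equation}
Moreover, $b_{m+L}\ne0$ for every integer $L\ge0$ with $L(L+1)\le m$. In particular, $b_{k_*}\neq0$ for every admissible $p$.
\end{lemma}

\begin{proof}
The polynomial $p_mq_mg'=p_m'q_m-p_mq_m'-p_mq_m$ has degree $2m$ and is $O(z^{2m})$. It therefore equals its leading term, which proves \eqref{eq.gprime}.

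The formula for $c_i$ gives $zp_m''-(2m+z)p_m'+mp_m=0$. Thus $\psi=1/2-p_m'/p_m$ satisfies $2m\psi-z\psi'=z/4-z\psi^2$. Put $\kappa=1/(8m-4)$. Comparing coefficients, we find
\[
 \psi(z)=\sum_{j=1}^m(-1)^{j-1}\chi_j\kappa^jz^{2j-1}+O(z^{2m}),\qquad
 \chi_1=1,\quad \chi_j=\frac{\sum_{i=1}^{j-1}\chi_i\chi_{j-i}}{2m-2j+1}\quad(j\ge2).
\]
Write $1/(p_mq_m)=\sum_{l\ge0}\theta_l\kappa^lz^{2l}$. The logarithmic derivative of this function is $\psi(z)-\psi(-z)$. Together with \eqref{eq.gprime}, this yields $\theta_0=1$ and
\begin{equation}\label{eq.theta}
 l\theta_l=\sum_{j=1}^l(-1)^{j-1}\chi_j\theta_{l-j},\qquad
 |b_{m+l}|=\frac{c_m^2\kappa^l|\theta_l|}{2m+2l+1},\qquad 0\le l\le m .
\end{equation}
The case $L=0$ follows, so let $L\ge1$. For $2\le j\le L$ we have $2m-2j+1>2L^2$. Hence $\chi_j(2L^2)^{j-1}$ is at most the Catalan number of index $j-1$, which is at most $4^{j-2}$. That is, $0<\chi_j\le\frac14(2/L^2)^{j-1}$.

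We show by induction that $\theta_l\ge\theta_{l-1}/(2l)>0$ for $1\le l\le L$. If this holds for the smaller indices, then $0<\theta_{l-j}\le(2L-2)^{j-1}\theta_{l-1}$ for $2\le j\le l$. The sum in \eqref{eq.theta} begins with $\theta_{l-1}$ and has at most $L/2$ negative terms. Since $4(L-1)\le L^2$, each of these has modulus at most
\[
 \frac14\Bigl(\frac{4(L-1)}{L^2}\Bigr)^{j-1}\theta_{l-1}\le\frac{\theta_{l-1}}{L}.
\]
Thus $l\theta_l\ge\theta_{l-1}/2$, which completes the induction. The last assertion holds because $0\le k_*-m\le p-1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Backward error analysis}\label{sect.be}
We begin by finding the largest backward error that is compatible with given bounds on the powers of $A$ and $B$. By a \emph{majorant} we mean a positive sequence $w=(w_i)_{i\ge0}$ with $w_0=1$ and $w_{i+j}\le w_iw_j$. The limit of $w_i^{1/i}$ then exists. It is classical that such sequences are realized by weighted shifts \cite{halm82}. On $\C^{N+1}$, with standard basis $e_0,\dots,e_N$, define
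\[
 J_N(w)e_i=\frac{w_{i+1}}{w_i}\,e_{i+1}\quad(i<N),\qquad J_N(w)e_N=0 .
\]
In the $1$-, $2$-, and $\infty$-norms,
\begin{equation}\label{eq.shift}
 \norm{J_N(w)^i}=\max_{0\le l\le N-i}\frac{w_{l+i}}{w_l}=w_i\quad(i\le N),\qquad J_N(w)^i=0\quad(i>N).
\end{equation}

\begin{theorem}\label{thm.exact}
Let $w$ and $w'$ be majorants such that the limits of $w_i^{1/i}$ and $(w_i')^{1/i}$ are less than $2^s\mu_m$. If $\norm{A^i}\le w_i$ and $\norm{B^i}\le w_i'$ for all $i\ge1$, then
\[
 \norm{\Delta E}\le\Phi\norm{E},\qquad \Phi=\sum_{k\ge m}|b_k|4^{-sk}\sum_{i+j=2k}w_iw_j' .
\]
In the $1$-norm, $\Phi$ is the supremum of $\norm{\Delta E}/\norm{E}$ over all such $A$ and $B$, of all dimensions, and all $E\ne0$.
\end{theorem}

\begin{proof}
The condition on the limits ensures that $2^{-s}\rho(W)<\mu_m$ and that $\Phi$ is finite. The bound follows by taking norms in \eqref{eq.errors}.

For the converse, let $A=I_{N+1}\otimes J_N(w)$ and $B=J_N(w')$, and define $E$ by $Ee_j=e_j\otimes e_0$. Then $\norm{E}_1=1$. The vector $A^iEB^je_0$ equals $w_iw_j'\,e_j\otimes e_i$ if $i,j\le N$, and it is zero otherwise. These vectors have disjoint supports, so $\norm{\Delta E\,e_0}_1$ is the sum of the terms of $\Phi$ with $i,j\le N$. Now let $N\to\infty$.
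\end{proof}

Suppose that positive upper bounds are known for $\norm{A^i}$, for $i$ in a finite set containing $1$. This information is equivalent to $\norm{A^i}\le w_i$ for all $i\ge1$, where $w_i$ is the smallest product of known bounds whose exponents sum to $i$, and this $w$ is a majorant. Theorem~\ref{thm.exact} therefore gives the best bound in the $1$-norm for any such data on $A$ and $B$. When the data are the norms and the values of $\alpha_p$, we obtain a bound of the same form as \eqref{eq.old}.

\begin{theorem}\label{thm.main}
Let $p$ be admissible, let $0<\alpha\le\eta$, and put
\[
 \xi=\alpha^{1-\gamma}\eta^{\gamma},\qquad k_*=\max(m,p^2-1),
\]
with $\gamma$ as in \eqref{eq.gamma}.
\begin{enumerate}
\item If $\alpha_p(A),\alpha_p(B)\le\alpha$, if $\norm{A},\norm{B}\le\eta$, and if $2^{-s}\xi<\mu_m$, then in any consistent norm
\begin{equation}\label{eq.new}
 \norm{\Delta E}\le\gt'(2^{-s}\xi)\norm{E}.
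\end{equation}
\item In the $1$-, $2$-, and $\infty$-norms there are real matrices $A$, $B$, and $E\ne0$ with the following properties. They have $n+d=2k_*+2$ and $\norm{A}=\norm{B}=\eta$, while $\alpha_p(A),\alpha_p(B)\in\{0,\alpha\}$ do not depend on $\eta$. For every $s\ge0$ and every matrix $\Delta W$, block triangular or not, such that $\e^{W+\Delta W}=r_m(2^{-s}W)^{2^s}$, the $(1,2)$ block of $\Delta W$ equals $\Delta E$, and
\begin{equation}\label{eq.lower}
 \norm{\Delta E}\ge|b_{k_*}|(2^{-s}\xi)^{2k_*}\norm{E},\qquad b_{k_*}\ne0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w_i=\alpha^i(\eta/\alpha)^{\delta(i)}$. Since $S_p$ is closed under addition, $\delta(i+j)\le\delta(i)+\delta(j)$, so $w$ is a majorant. Since $\delta$ is bounded, $w_i^{1/i}\to\alpha\le\xi$.

Under the assumptions of the first part, the factorization $X^i=X^{i-\delta(i)}X^{\delta(i)}$ gives $\norm{X^i}\le w_i$ for $X=A,B$ and $i\ge1$. By Lemma~\ref{lem.delta}, $w_iw_j\le\xi^{2k}$ whenever $i+j=2k\ge2m$. Theorem~\ref{thm.exact} now yields
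\[
 \norm{\Delta E}\le\norm{E}\sum_{k\ge m}(2k+1)|b_k|(2^{-s}\xi)^{2k}=\gt'(2^{-s}\xi)\norm{E}.
\]

For the second part, let $(i,j)$ be the extremal pair of Lemma~\ref{lem.delta}, so that $i,j\ge1$ and $w_iw_j=\xi^{2k_*}$. Take
\[
 A=J_i(w),\qquad B=J_j(w),\qquad E=e_0e_j^T .
\]
Then $\norm{E}=1$, and the assertions about the norms of $A$ and $B$ and about $\alpha_p$ follow from \eqref{eq.shift}. The matrix $W$ is nilpotent, so \eqref{eq.computed} holds for every $s$. The product $A^{i'}EB^{j'}$ is a multiple of $e_{i'}e_{j-j'}^T$ if $i'\le i$ and $j'\le j$, and it is zero otherwise. Thus only $A^iEB^j$ contributes to the $(i,0)$ entry of $\Delta E$, and that entry is $b_{k_*}4^{-sk_*}w_iw_j$. With Lemma~\ref{lem.coef}, this proves \eqref{eq.lower}.

Finally, repeated application of $W$ to the first basis vector of the second block produces nonzero multiples of all the basis vectors of that block, and then of all those of the first. So $W$ has a single Jordan block, and the same is true of $r_m(2^{-s}W)^{2^s}=I+W+O(W^2)$. Any two logarithms of a nonsingular matrix with a single Jordan block differ by an integer multiple of $2\pi\mathrm{i}I$ \cite[Thm.~1.27]{high08}. Hence they have the same $(1,2)$ block.
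\end{proof}

Since $\xi\le\eta$, the bound \eqref{eq.new} is never larger than \eqref{eq.old}. It is smaller by a factor of at least $(\eta/\alpha)^{2m(1-\gamma)}$, which is $(\eta/\alpha)^{26-2p}$ for $m=13$ and $p\le3$.

If we fix $s$ and $\alpha$ and let $\eta\to\infty$ in \eqref{eq.lower}, we see that no finite function of $s$, $\alpha_p(A)$, and $\alpha_p(B)$ bounds the relative backward error. Nor can $\gamma$ be replaced by any $\gamma'\in[0,\gamma)$, even at the price of a constant factor. Indeed, take $\alpha=1$ and let $s$ be the least nonnegative integer with $2^{-s}\eta^{\gamma'}\le\mu_m/2$. As $\eta\to\infty$, the quantity $\gt'(2^{-s}\eta^{\gamma'})$ stays bounded, while the right-hand side of \eqref{eq.lower} tends to infinity.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Time-dependent backward error}\label{sect.time}
By Theorem~\ref{thm.main}, a bound free of $\eta$ requires a larger class of perturbations. The matrix $\e^W$ is the value at $t=1$ of the solution of $Z'=WZ$, $Z(0)=I$. For differential equations it is customary to allow a backward error that varies with $t$; see \cite{enri89}, and \cite{bgh13} for the matrix exponential. We allow this in the off-diagonal block only, and consider
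\begin{equation}\label{eq.ode}
 Z'(t)=\begin{bmatrix}P&E+G(t)\\0&Q\end{bmatrix}Z(t),\qquad Z(0)=I .
\end{equation}
The diagonal blocks of $Z(1)$ are $\e^P$ and $\e^Q$, and its $(1,2)$ block is
\[
 \int_0^1\e^{(1-t)P}\bigl(E+G(t)\bigr)\e^{tQ}\,\dd t .
\]

\begin{definition}\label{def.rep}
Given $P\in\C^{n\times n}$ and $Q\in\C^{d\times d}$, a continuous function $G\colon[0,1]\to\C^{n\times d}$ \emph{represents} the matrix $F\in\C^{n\times d}$ if
\[
 \int_0^1\e^{(1-t)P}G(t)\e^{tQ}\,\dd t=\int_0^1\e^{(1-t)P}F\e^{tQ}\,\dd t=\cD_{\exp}(P,Q,F).
\]
We write $\norm{G}=\max_{0\le t\le1}\norm{G(t)}$.
\end{definition}

This relation is linear in the pair $(G,F)$ and is preserved under uniform limits. If $P=A+\Delta A$ and $Q=B+\Delta B$, then $Z(1)$ equals the computed matrix \eqref{eq.computed} exactly when $G$ represents $\Delta E$. We shall construct such a $G$ without any of the uncontrolled powers of $A$ and $B$.

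For a polynomial $h(x,y)=\sum h_{ij}x^iy^j$, write $h\{F\}=\sum h_{ij}P^iFQ^j$, and put
\[
 \zeta=(x-y)^2 .
\]
The first step shows that powers of $\zeta$ can be exchanged for scalar functions of $t$.

\begin{lemma}\label{lem.parts}
Let $\nu\ge1$ be an integer, let $\omega$ be a positive integer multiple of $2\pi$, and put
\[
 \phi(t)=2^\nu\binom{2\nu}{\nu}^{-1}(1-\cos\omega t)^\nu,\qquad
 \Pi(z)=\prod_{l=1}^{\nu}\Bigl(1+\frac{z}{l^2\omega^2}\Bigr).
\]
If $h,\Gamma_0,\dots,\Gamma_\nu$ are polynomials in $x$ and $y$ with $h\,\Pi(\zeta)=\sum_{l=0}^\nu\Gamma_l\zeta^l$, then
\[
 G(t)=\sum_{l=0}^\nu\phi^{(2l)}(t)\,\Gamma_l\{F\}
\]
represents $h\{F\}$. Moreover, $|\phi^{(2l)}(t)|\le2\sqrt\nu\,(\nu\omega)^{2l}$.
\end{lemma}

\begin{proof}
Let $\cS$ be the operator $F\mapsto FQ-PF$. Then $\cS^2F=\zeta\{F\}$ and $\e^{(1-t)P}F\e^{tQ}=\e^P(\e^{t\cS}F)$. Put $\mathcal J=\int_0^1\phi(t)\e^{t\cS}\dd t$. The function $\phi$ has zeros of order $2\nu$ at $t=0$ and $t=1$, so integration by parts gives
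\[
 \int_0^1\phi^{(2l)}(t)\e^{t\cS}\dd t=\mathcal J\cS^{2l},\qquad 0\le l\le\nu .
\]
Also, $\phi$ has mean value $1$, so it is $1$ plus a linear combination of $\cos l\omega t$, $1\le l\le\nu$. The operator $\Pi(\dd^2/\dd t^2)$ annihilates these cosines, so it maps $\phi$ to $1$. It follows that $\int_0^1\e^{t\cS}\dd t=\mathcal J\,\Pi(\cS^2)$. Therefore
\[
 \int_0^1\e^{t\cS}G(t)\,\dd t=\mathcal J\sum_{l=0}^\nu\cS^{2l}\Gamma_l\{F\}
 =\mathcal J\,\Pi(\cS^2)\,h\{F\}=\int_0^1\e^{t\cS}h\{F\}\,\dd t .
\]
Multiplying by $\e^P$ proves the first assertion. The second follows from $\max|\phi|=4^\nu/\binom{2\nu}{\nu}\le2\sqrt\nu$ and Bernstein's inequality, by which $\max|f'|\le\nu\omega\max|f|$ for any trigonometric polynomial $f$ of degree at most $\nu$ in $\omega t$.
\end{proof}

The second step expresses every monomial of large even degree through controlled powers and a bounded power of $\zeta$.

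\begin{lemma}\label{lem.alg}
Let $p\ge1$ and $\nu=2p-1$. If $i+j=2k$ with $k>2p(p-1)$, then
\begin{equation}\label{eq.decomp}
 x^iy^j=\sum\kappa_{a,a',l}\,x^ay^{a'}\zeta^l,\qquad a,a'\in S_p,\quad 0\le l\le\nu,\quad a+a'+2l=2k,
\end{equation}
with real coefficients that satisfy $\sum|\kappa_{a,a',l}|\Lambda^l\le(5+\Lambda)^\nu$ for every $\Lambda\ge0$.
\end{lemma}

\begin{proof}
Call $\sum|\kappa_{a,a',l}|\Lambda^l$ the \emph{weight} of a decomposition. Put
\[
 \lambda=3+\Lambda,\qquad v=y/x,\qquad \sigma=1-\zeta/x^2=2v-v^2 .
\]
For a polynomial $T(\sigma)=\sum T_l\sigma^l$, let $|T|=\sum|T_l|\lambda^l$. The expansion of $T(\sigma)$ in powers of $\zeta/x^2$ has weight at most $|T|$.

\emph{Case 1: $j\ge2p$ and $i\ge2p(p-1)$.} Write $j=2pq+r$ with $q\ge1$ and $0\le r\le\nu$. We show that there is a decomposition of weight at most $\lambda^r$. Since $v=(\sigma+v^2)/2$ and $v^{r+2}=2v^{r+1}-\sigma v^r$, we have $v^r=U_r(\sigma)+V_r(\sigma)v^2$, where
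\[
 (U_0,V_0)=(1,0),\quad (U_1,V_1)=(\sigma/2,1/2),\quad
 (U_{r+2},V_{r+2})=2(U_{r+1},V_{r+1})-\sigma(U_r,V_r).
\]
By induction, $\deg U_r\le\lceil r/2\rceil$, $\deg V_r\le\lceil r/2\rceil-1$, and $|U_r|+|V_r|\le\lambda^r$; the last of these uses $\lambda\ge3$. Now expand
\[
 x^iy^j=x^{i+r}y^{2pq}U_r(\sigma)+x^{i+r-2}y^{2pq+2}V_r(\sigma)
\]
in powers of $\zeta$. The exponents $2pq$ and $2pq+2$ belong to $S_p$. The exponents of $x$ are even and at least $i+r-2\lceil r/2\rceil\ge i-1$. They are therefore at least $2p(p-1)$ and belong to $S_p$. The degree in $\zeta$ is at most $p\le\nu$.

\emph{Case 2: $j\le\nu$.} Near $v=0$ we have $v=1-\sqrt{1-\sigma}$. The Taylor coefficients of $(1-\sqrt{1-\sigma})^j$ are nonnegative and sum to $1$. Let $T$ be its Taylor polynomial of degree $\nu$, so that $T(z)\le z^\nu$ for $z\ge1$. The polynomial $v^j-T(2v-v^2)$ is $O(v^{2p})$ and has degree at most $2\nu$. Write it as $\sum_{r=0}^{\nu-1}R_rv^{2p+r}$. Then
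\[
 x^iy^j=x^{2k}T(\sigma)+\sum_{r=0}^{\nu-1}R_r\,x^{2k-2p-r}y^{2p+r}.
\]
After expanding $T(\sigma)$, all exponents of $x$ here are at least $2(k-\nu)$, and
\[
 k-\nu\ge2p(p-1)+1-(2p-1)=p(p-1)+(p-1)(p-2)\ge p(p-1).
\]
So the first term has the required form, with weight at most $T(\lambda)\le\lambda^\nu$, and Case~1 applies to each of the others. Since $j<2p$, the number $-R_r$ is the coefficient of $v^{2p+r}$ in $T(2v-v^2)$. Hence
\[
 \sum_r|R_r|\lambda^r\le\lambda^{-2p}\,T(2\lambda+\lambda^2)\le(\lambda+2)^\nu/\lambda .
\]
The total weight is thus at most
\[
 \lambda^\nu+\frac{(\lambda+2)^\nu}{\lambda}\le(\lambda+2)^\nu\Bigl(\frac{\lambda}{\lambda+2}+\frac1\lambda\Bigr)\le(5+\Lambda)^\nu .
\]

Finally, the statement is symmetric in $x$ and $y$, so we may assume that $i\ge j$. Then $i\ge k>2p(p-1)$, and one of the two cases applies.
\end{proof}

For $\nu=2p-1$, define
\begin{equation}\label{eq.Cp}
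 C_p=4\sqrt\nu\,(\nu^2+5)^\nu\prod_{l=1}^\nu\Bigl(1+\frac{16}{l^2}\Bigr).
\end{equation}
Thus $C_1=408$, $C_2<2^{23}$, and $C_3<2^{38}$. These constants should be set against the factor of at least $2^{2m}$ gained by each additional squaring.

\begin{theorem}\label{thm.time}
Suppose that $m>2p(p-1)$, that $\alpha>0$ satisfies $\alpha_p(A),\alpha_p(B)\le\alpha<2^s\mu_m$, and that $\gt'(2^{-s}\alpha)\le1/8$. Let $P=A+\Delta A$ and $Q=B+\Delta B$, where $\Delta A$ and $\Delta B$ are given by \eqref{eq.errors} and obey \eqref{eq.diag}. Then there is a trigonometric polynomial $G$ such that the solution of \eqref{eq.ode} satisfies $Z(1)=r_m(2^{-s}W)^{2^s}$ and
\begin{equation}\label{eq.time}
 \norm{G}\le C_p\max(1,2\pi/\alpha)^{4p-2}\;\gt'(2^{-s}\alpha)\,\norm{E}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\nu=2p-1$, $M=\max(1,2\pi/\alpha)$, and
\[
 \epsilon=\gt'(2^{-s}\alpha),\qquad \epsilon_0=\frac{\epsilon}{2m+1},\qquad
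 \beta=(1+\epsilon_0)\alpha,\qquad \omega=2\pi\max\bigl(1,\lfloor\beta/(2\pi)\rfloor\bigr).
\]
Then $\beta/2\le\omega\le M\beta$. By \eqref{eq.diag}, $\norm{H_A},\norm{H_B}\le\epsilon_0$. As $P=A(I+H_A)$ and $Q=B(I+H_B)$, with commuting factors, we have $\norm{P^a},\norm{Q^a}\le\beta^a$ for $0<a\in S_p$.

\emph{Step 1.} Let $i+j=2k$ with $k>2p(p-1)$. We claim that, for any $F$, the matrix $P^iFQ^j$ has a representative of norm at most $\frac12C_pM^{2\nu}\beta^{2k}\norm{F}$.

Expand $x^iy^j\Pi(\zeta)$ into monomials in $x$ and $y$. Each has an even degree $2k'\ge2k$, and the moduli of the coefficients, weighted by $\beta^{2k'}$, sum to at most
\[
 \beta^{2k}\,\Pi(4\beta^2)\le\beta^{2k}\prod_{l=1}^\nu(1+16/l^2).
\]
Decompose each monomial by Lemma~\ref{lem.alg} and apply Lemma~\ref{lem.parts} with $h=x^iy^j$. A term $x^ay^{a'}\zeta^l$ of degree $2k'$ contributes $\phi^{(2l)}(t)P^aFQ^{a'}$ to the representative. Its norm is at most $2\sqrt\nu\,\Lambda^l\beta^{2k'}\norm{F}$, where $\Lambda=(\nu\omega/\beta)^2$. The claim follows from the weight bound of Lemma~\ref{lem.alg}, because $(5+\Lambda)^\nu\le(\nu^2+5)^\nu M^{2\nu}$.

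\emph{Step 2.} Let $i+j=2k$ with $k\ge m$. We claim that $A^iEB^j$ has a representative of norm at most $C_pM^{2\nu}\alpha^{2k}\norm{E}$.

Note that $m\ge p$. As long as the two exponents sum to at least $2m+2p$, the larger one is at least $2p$, and we subtract $2p$ from it. This ends with a pair $(i',j')$ whose sum is even and satisfies $2m\le i'+j'<2m+2p\le4m$. We have
\[
 A^iEB^j=P^{i'}FQ^{j'},\qquad F=(I+H_A)^{-i'}A^{i-i'}EB^{j-j'}(I+H_B)^{-j'} .
\]
Since $i-i'$ and $j-j'$ lie in $S_p$,
\[
 \beta^{i'+j'}\norm{F}\le\Bigl(\frac{1+\epsilon_0}{1-\epsilon_0}\Bigr)^{4m}\alpha^{2k}\norm{E}\le2\alpha^{2k}\norm{E}.
\]
Here we used that the logarithm of the first factor is at most $8m\epsilon/(2m+1-\epsilon)\le4\epsilon\le1/2$. Step~1, applied to $(i',j')$, proves the claim.

\emph{Step 3.} In the series \eqref{eq.errors} for $\Delta E$, replace each $A^iEB^j$ by its representative. The norms of the resulting terms sum to at most
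\[
 C_pM^{2\nu}\norm{E}\sum_{k\ge m}(2k+1)|b_k|(2^{-s}\alpha)^{2k},
\]
which is the right-hand side of \eqref{eq.time}. The series therefore converges uniformly, and its sum $G$ represents $\Delta E$. Every term is a trigonometric polynomial of degree at most $\nu$ in $\omega t$, and so is $G$.
\end{proof}

The factor involving $2\pi/\alpha$ cannot simply be omitted. Take the matrices in the proof of Theorem~\ref{thm.main} with $s=0$ and $\eta=1$. As $m>2p(p-1)$ implies $m\ge p^2$, we have $k_*=m$. Then $\Delta A=0$, $\Delta B=0$, and $r_m(W)-\e^W=b_mW^{2m+1}$, so
\[
 \norm{D_0-\cD_{\exp}(A,B,E)}=|b_m|\alpha^{2m-2p}.
\]
Every $G$ that represents $\Delta E$ thus has $\norm{G}\ge\e^{-1}|b_m|\alpha^{2m-2p}$, whereas $\gt'(\alpha)=O(\alpha^{2m})$ as $\alpha\to0$.

For $m=13$, Theorem~\ref{thm.time} covers $p=1,2,3$. To reach the remaining admissible value $p=4$, we use the fact that $\sum_{i+j=2k}x^iy^j$ is symmetric in $x$ and $y$. Recall that
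\[
 S_4=\{0,8,10,16,18,20,24,26,28,\dots\}.
\]

\begin{lemma}\label{lem.sym}
Every symmetric homogeneous polynomial in $x$ and $y$ of degree $2k\ge26$ is a linear combination of terms $x^ay^{a'}\zeta^l$ with $a,a'\in S_4$, $0\le l\le24$, and $a+a'+2l=2k$.
\end{lemma}

\begin{proof}
For $k\ge25$ this follows from Lemma~\ref{lem.alg}. Let $13\le k\le24$, so that the restriction $l\le24$ is automatic. The polynomials in question are the homogeneous polynomials of degree $k$ in $\zeta$ and $\tau=xy$. Setting $x=1+y$, so that $\zeta=1$, identifies them with the polynomials of degree at most $k$ in $\tau=y(1+y)$. In particular, $f_j=x^{2j}+y^{2j}$ becomes a polynomial of degree exactly $j$ in $\tau$. Consider
\[
 1,\ f_4,\ f_5,\ f_8,\ f_9,\ f_{10},\ f_{12},\ f_{13};\qquad
 \tau^8,\ \tau^8f_1,\ \tau^{10},\ \tau^8f_4,\ \tau^8f_5,\ \tau^{10}f_3 .
\]
Each of these is a sum of monomials $x^ay^{a'}$ with $a,a'\in S_4$ and $a+a'\le26$. We show that they are linearly independent after the substitution.

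Modulo $y^8$, the last six vanish and the first eight are $(1+y)^a$ for eight distinct values of $a$. These eight are independent modulo $y^8$, since the matrix with entries $\binom{a}{r}$, $0\le r\le7$, is a Vandermonde matrix times a nonsingular triangular matrix. It remains to check the last six, which we divide by $\tau^8$. From $f_0=2$, $f_1=1+2\tau$, and $f_{j+1}=f_1f_j-\tau^2f_{j-1}$ we get
\begin{align*}
 f_4&=1+8\tau+20\tau^2+16\tau^3+2\tau^4,\\
 f_5&=1+10\tau+35\tau^2+50\tau^3+25\tau^4+2\tau^5,\\
 \tau^2f_3&=\tau^2+6\tau^3+9\tau^4+2\tau^5 .
\end{align*}
The polynomials $1$, $f_1$, and $\tau^2$ span the quadratics, and the coefficients of $\tau^3,\tau^4,\tau^5$ in the other three have determinant
\[
 \det\begin{bmatrix}16&2&0\\50&25&2\\6&9&2\end{bmatrix}=336\ne0 .
\]
So the fourteen polynomials form a basis in degree at most $13$. Adding $f_{14},\dots,f_k$ gives a basis in degree at most $k$. Multiplying each basis element by the appropriate power of $\zeta$ restores homogeneity.
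\end{proof}

\begin{theorem}\label{thm.134}
Let $m=13$ and $p=4$, and let $\alpha\ge2\pi$. Under the other assumptions of Theorem~\ref{thm.time}, its conclusion holds with \eqref{eq.time} replaced by
\[
 \norm{G}\le C\,\gt'(2^{-s}\alpha)\norm{E},
\]
where $C\ge1$ is an absolute constant.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. The bound \eqref{eq.diag} still holds because $p$ is admissible, and now $\beta/2\le\omega\le\beta$. All implied constants below are absolute. As in Step~3, it suffices to find, for each $k\ge13$, a representative of $\sum_{i+j=2k}A^iEB^j$ that has norm $O(\alpha^{2k}\norm{E})$ and degree at most $24$ in $\omega t$.

Suppose that $i+j$ is even and at least $50$. Step~2, stopped when $50\le i'+j'<58$, gives a representative of $A^iEB^j$ of norm $O(\alpha^{i+j}\norm{E})$. This settles all $k\ge25$.

Now let $i+j=2k$ with $13\le k\le24$. Insert the series for $H_A$ and $H_B$ into
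\[
 P^iEQ^j-A^iEB^j=A^i\bigl[(I+H_A)^iE(I+H_B)^j-E\bigr]B^j .
\]
The result is an absolutely convergent series of products $A^{i''}EB^{j''}$ with $i''+j''$ even and at least $2k+26\ge52$. The moduli of its coefficients, weighted by $\alpha^{i''+j''}$, sum to at most $(1+\epsilon_0)^{48}\alpha^{2k}$. By the preceding paragraph, this difference has a representative of norm $O(\alpha^{2k}\norm{E})$.

It remains to represent $h\{E\}$, where $h=\sum_{i+j=2k}x^iy^j$. Use Lemma~\ref{lem.parts} with $\nu=24$. The product $h\,\Pi(\zeta)$ is a fixed linear combination of the polynomials $\omega^{-2r}h\zeta^r$, $0\le r\le24$, and we decompose each $h\zeta^r$ by Lemma~\ref{lem.sym}. A term $x^ay^{a'}\zeta^l$ then contributes a function of norm
\[
 O\bigl(\omega^{2l-2r}\beta^{2k+2r-2l}\norm{E}\bigr)=O(\alpha^{2k}\norm{E}).
\]
Only finitely many decompositions are involved, and they do not depend on $A$, $B$, $E$, $\alpha$, or $s$.
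\end{proof}

A time-dependent perturbation gives the same integral estimate for the forward error as a constant perturbation of the same norm:
\[
 \norm{D_s-\cD_{\exp}(A+\Delta A,B+\Delta B,E)}\le\norm{G}\int_0^1\norm{\e^{(1-t)(A+\Delta A)}}\,\norm{\e^{t(B+\Delta B)}}\,\dd t .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{New and existing scaling rules}\label{sect.rules}
Let $u=2^{-53}$ and define $\ell_m\in(0,\mu_m)$ by $\gt'(\ell_m)=u$. The algorithm of \cite{almo24} scales only when $m=13$, for which $\ell_{13}\approx4.74$ \cite[Table~6.1]{alhi09}. It takes the least $s\ge0$ with $2^{-s}\eta\le\ell_{13}$.

\subsection{New rules}
The following rules change the choice of $s$ and leave the evaluation schemes of \cite{almo24} as they are. They do not involve $E$.

\begin{corollary}\label{cor.rules}
Let $m=13$ and $1\le p\le4$. Suppose that $\alpha_p(A),\alpha_p(B)\le\alpha$ and $\norm{A},\norm{B}\le\eta$, where $0<\alpha\le\eta$.
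\begin{enumerate}
\item If $s$ is at least
\begin{equation}\label{eq.rule1}
 s_*=\max\Bigl(0,\Bigl\lceil\log_2\frac{\alpha^{1-\gamma}\eta^\gamma}{\ell_{13}}\Bigr\rceil\Bigr),
\end{equation}
then $\norm{\Delta A}\le u\norm{A}$, $\norm{\Delta B}\le u\norm{B}$, and $\norm{\Delta E}\le u\norm{E}$. If $0\le s\le s_*-2$, then in the $1$-, $2$-, and $\infty$-norms the last inequality fails for some matrices satisfying the assumptions.
\item Let $t_1=t_2=1$, $t_3=2$, and $t_4=\lceil(\log_2C)/26\rceil$, with $C$ as in Theorem~\ref{thm.134}. If
\begin{equation}\label{eq.rule2}
 s\ge\Bigl\lceil\log_2\frac{\max(\alpha,2\pi)}{\ell_{13}}\Bigr\rceil+t_p,
\end{equation}
then $\norm{\Delta A}\le u\norm{A}$ and $\norm{\Delta B}\le u\norm{B}$. Moreover, the computed matrix is $Z(1)$ in \eqref{eq.ode}, with $P=A+\Delta A$, $Q=B+\Delta B$, and some $G$ such that $\norm{G}\le u\norm{E}$.
\end{enumerate}
\end{corollary}

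\begin{proof}
The inequalities in the first part follow from \eqref{eq.diag} and \eqref{eq.new}. If $0\le s\le s_*-2$, then $2^{-s}\xi>2\ell_{13}>9.4$. We have $k_*=13$ for $p\le3$ and $k_*=15$ for $p=4$. By \eqref{eq.theta}, with $c_{13}=13!/26!$, $\kappa=1/100$, and $\theta_2=11/23$,
\[
 |b_{13}|>8.8\times10^{-36},\qquad |b_{15}|>3.6\times10^{-40}.
\]
In both cases \eqref{eq.lower} gives $\norm{\Delta E}>10^{-11}\norm{E}$.

For the second part, apply \eqref{eq.diag} and Theorems~\ref{thm.time} and~\ref{thm.134} with $\max(\alpha,2\pi)$ in place of $\alpha$. It then suffices to note that $\gt'(z/2)\le2^{-26}\gt'(z)$ for $0\le z<\mu_{13}$, that $C_1,C_2<2^{26}$, and that $C_3<2^{52}$.
\end{proof}

Rule \eqref{eq.rule1} never takes more squarings than the rule of \cite{almo24}, and it can be minimized over $p$. For $p=1$ and $p=2$ it needs no extra matrix multiplications, because the algorithm already forms the second, fourth, and sixth powers of $A$ and $B$.

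\subsection{Existing rules}
The analysis of Al-Mohy and Higham \cite{alhi09a} can be applied to $W$ as a whole. It then bounds the backward error relative to $\norm{W}$ in terms of $\alpha_p(W)$. This quantity depends on $E$, and the bound does not control $\norm{\Delta E}/\norm{E}$ when $E$ is small compared with the diagonal blocks.

The closest result to ours is due to Al-Mohy and Liu \cite[sect.~3]{alli25}, who compute the $\varphi$-functions of $A$ by means of nondiagonal Pad\'e approximants to the exponential. In their setting $B=J\otimes I$, with $J$ a nilpotent Jordan block, and $E=[\,I\ 0\ \cdots\ 0\,]$. Every block of $\Delta E$ is then a power series in $A$ that starts at a high power, and they bound it in terms of norms of powers of $A$. Like \eqref{eq.time}, their bound needs a correction when its argument is small. Their proof relies on this special form of $B$ and $E$, whereas Theorems~\ref{thm.main} and~\ref{thm.time} allow general blocks.

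Fr\'echet derivatives can also be bounded through the numerical range, as shown by Crouzeix and Kressner \cite{crkr20}. The numerical radius is at least half the $2$-norm, however, so scaling the numerical range into a fixed disc still takes $\log_2\norm{A}_2-O(1)$ squarings.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical examples}\label{sect.num}
We evaluate the rules in the $1$-norm for two examples in which the powers are known in closed form. No floating-point experiments are reported. The first is the standard example of overscaling \cite{alhi09a},
\[
 A=B=\begin{bmatrix}1&c\\0&-1\end{bmatrix},\qquad c>0,
\]
for which $A^2=I$, $\alpha=1$, and $\eta=1+c$. We use $p=1$. The second is the pair
\[
 A=\begin{bmatrix}-2\times10^3&10^7\\0&3\end{bmatrix},\qquad B=\begin{bmatrix}0&2\\1&1\end{bmatrix}
\]
from \cite[sect.~4.2]{almo24}. Here we use $p=3$, which gives $\alpha\approx8.27\times10^3$ and $\eta\approx10^7$.

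\begin{table}[htbp]
\centering
\caption{Scaling parameters for $m=13$ and $u=2^{-53}$.}\label{table.s}
\smallskip
\begin{tabular}{lccc}
\toprule
Example & Rule of \cite{almo24} & Rule \eqref{eq.rule1} & Rule \eqref{eq.rule2}\\
\midrule
First, $c=10^{8}$  & 25  & 0  & 2\\
First, $c=10^{16}$ & 51  & 2  & 2\\
First, $c=10^{32}$ & 105 & 6  & 2\\
Second             & 22  & 14 & 13\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{table.s} shows the results. The first two rules carry the same guarantee, and the third carries the time-dependent one. Each squaring that is avoided saves four matrix multiplications.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sect.conc}
We have determined how far $\alpha_p(A)$ and $\alpha_p(B)$ can replace the norms of the diagonal blocks in the backward error bound for the off-diagonal block. For constant perturbations and every admissible $p$, the norms enter with the exponent $\gamma$ of \eqref{eq.gamma}, and this exponent is optimal. For time-dependent perturbations they can be removed, under the assumptions of Theorems~\ref{thm.time} and~\ref{thm.134}, which cover every admissible $p$ at degree $13$.

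Some questions remain. We have not optimized the constants \eqref{eq.Cp} or evaluated the constant in Theorem~\ref{thm.134}, and we do not know exactly which pairs $(m,p)$ admit a time-dependent bound free of $\eta$. The other question raised in \cite{almo24}, whether $A$ and $B$ can be given different scaling parameters, is not treated here. Finally, with fewer squarings the Pad\'e approximant is evaluated at matrices of larger norm, so its rounding errors deserve a separate study. A safeguard that increases $s$, such as the one in \cite[sect.~5]{alhi09a}, preserves all the upper bounds in Corollary~\ref{cor.rules}.

\end{document}
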